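\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\UCB}{\mathrm{UCB}}
\newcommand{\LCB}{\mathrm{LCB}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\title{Linear MDPs at the SupLinUCB Rate,\\ with or without Biased Offline Data}
\author{Claude}
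\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear contextual bandit with finitely many actions can be learned with regret $\widetilde O(\sqrt{dT})$, and offline data with a directional bias certificate can reduce this further. For linear Markov decision processes, the known guarantees scale as $d\sqrt T$ even when there are two actions. We show that the extra factor $\sqrt d$ is unnecessary. For an arbitrary state space, $A$ actions, horizon $H$ and $T$ episodes, we give a polynomial-time algorithm with regret $\widetilde O(H^6(\log A)^{5/2}\sqrt{T\gamma_T})$. Here $\gamma_T$ is the information gain that remains after the offline data have been discounted by the certificate. There is no burn-in term and no covering number. Without offline data the bound is $\sqrt{dT}$ times a polynomial in $H$ and logarithms, which settles the dependence on dimension for linear MDPs with few actions. The bound also holds in infinite dimension. It therefore gives kernel MDPs the regret rate of kernel bandits, answering an open problem of Vakili (2024) as regards the dependence on $T$. A lower bound shows that $\sqrt{T\gamma_T}$ is the right quantity for every feature set, offline design and certificate, provided the parameter norm is bounded and $\gamma_T$ is at least logarithmic. The main tool is a Bellman backup based on power means. It explores an MDP in so few adaptive rounds that every regression can be given its own data.
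\end{abstract}

\section{Introduction}
\label{sec:intro}

A learning system usually starts with logs from a related environment. The logs cover some feature directions better than others, and they are more trustworthy in some directions than in others. For linear contextual bandits, \citet{han2026} describe the second effect by a \emph{directional bias certificate}, an ellipsoid containing the difference between the offline and online parameters. Their goal is to keep the rate $\widetilde O(\sqrt{dT})$ of SupLinUCB \citep{auer2002,chu2011} in the worst case and to improve on it where the logs are useful. They name Markov decision processes (MDPs) as a next step.

In an MDP, even the worst-case half of this goal has been out of reach. The best regret bounds for linear MDPs are $\widetilde O(d\sqrt{H^3T})$ plus a polynomial in $d$ and $H$ \citep{he2023,agarwal2023}. The matching lower bound uses exponentially many actions \citep{zhou2021}. With few actions, the known lower bounds grow only like $\sqrt{dT}$. The gap arises because confidence intervals must hold for value functions that were fitted to the same data, and this widens them by at least $\sqrt d$. For offline-to-online learning, the widening brings back the ambient dimension when only a few directions remain unknown. For kernel methods, it can make the regret bound vacuous \citep{vakili2024}.

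SupLinUCB avoids the widening by keeping each regression design independent of its noise. It cannot simply be run at every step of an MDP. The states seen at one step are selected by earlier actions, which depend on the data, and adaptively selected contexts can force a polynomial dependence on the number of actions \citep{jin2026}. In addition, reaching a new direction requires planning, and the usual optimistic methods plan at least once per direction. This leads to the following question:
\begin{center}
\parbox{0.9\linewidth}{\centering\emph{Can a linear MDP be learned at the rate of a linear bandit, paying only for the directions that biased offline data leave unresolved?}}
\end{center}
We show that it can, up to factors polynomial in the horizon and in logarithms.

\paragraph{The SupLinUCB rate in MDPs:} Our algorithm has regret $\widetilde O(H^6(\log A)^{5/2}\sqrt{dT})$ in every linear MDP with $A$ actions (Corollary~\ref{cor:linear}). It runs in polynomial time and needs neither a simulator nor a reachability condition. We know of no earlier regret bound with square-root dependence on $d$ in this generality.

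\paragraph{Direction-aware transfer:} With biased offline data, $d$ is replaced by a residual information gain $\gamma_T$ (Theorem~\ref{thm:main}). Theorem~\ref{thm:lower} gives a lower bound in terms of the same quantity. The offline Gram matrices and the certificate are arbitrary and need not commute.

\paragraph{Kernel MDPs:} The analysis does not involve the ambient dimension. It gives regret $\widetilde O(\mathrm{poly}(H)\sqrt{T\gamma_T})$ for every bounded kernel (Corollary~\ref{cor:kernel}). This is the dependence on $T$ asked for by \citet{vakili2024}.

\paragraph{Exploration in few rounds:} We replace the maximum in the Bellman equation by a power mean of order $q\approx H\log A$. A H\"older inequality for the resulting values (Lemma~\ref{lem:progress}) shows that $\widetilde O(q)$ rounds of planning explore the whole MDP, whatever the dimension.

\section{Problem Setup}
\label{sec:setup}

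The MDP has a standard Borel state space $\cS$, actions $[A]$ with $A\ge2$, and horizon $H$. Each episode starts from an independent state $s_1\sim\mu$, where $\mu$ is unknown. Playing $a$ in state $s$ at step $h$ produces an \emph{outcome} $(r,s')\in[0,1]\times\cS$, consisting of a reward and a next state. We write $r_h(s,a)$ for the mean reward and $P_hV(s,a)$ for the mean of $V(s')$. Let $v^\pi$ be the expected total reward of a policy $\pi$, and let $v^*=\sup_\pi v^\pi$. A learner that plays $\pi_t$ in episode $t$ has regret
\[
\Reg_T:=\sum_{t=1}^T\bigl(v^*-v^{\pi_t}\bigr).
\]
A \emph{target} is a function $y(r,s')=\alpha r+(1-\alpha)V(s')$ with $\alpha\in[0,1]$ and $V:\cS\to[0,1]$ measurable. Logarithms are natural unless a base is shown, and $C$ denotes a universal constant.

\begin{assumption}[Linear MDP]
\label{asm:linear}
The learner knows a number $B\ge1$ and a feature map $\phi:\cS\times[A]\to\cX$, where $\cX$ is a subset of the unit ball of $\R^d$. For each step $h$ and target $y$ there is a vector $\theta_h(y)$ with $\|\theta_h(y)\|_2\le B$ such that, at step $h$,
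\[
\E[y(r,s')\mid s,a]=\phi(s,a)^\top\theta_h(y)\qquad\text{for all }(s,a).
\]
\end{assumption}

The linear MDPs of \citet{jin2020} satisfy this with $B=\sqrt d$. We allow $d=\infty$, in which case $\R^d$ means $\ell_2$. Every determinant below is that of the identity plus an operator of finite rank.

\begin{assumption}[Offline transitions]
\label{asm:offline}
For each step $h$, the learner has at most $n_{\off}$ fixed covariates $z_{h,i}\in\cX$, each with an outcome. These outcomes are independent of one another and of the online environment. Each target $y$ has mean $z_{h,i}^\top\theta_h^\dagger(y)$ at the outcome of $z_{h,i}$, where $\|\theta_h^\dagger(y)\|_2\le B$.
\end{assumption}

Trajectories of a fixed behavior policy in another linear MDP fit this assumption. One keeps a single transition from each trajectory and conditions on the covariates.

\begin{definition}[Directional bias certificate, after \citealp{han2026}]
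\label{def:cert}
Let $M\succ0$ have a bounded inverse and let $\rho\ge0$. The pair $(M,\rho)$ is a valid certificate if $\|\theta_h(y)-\theta_h^\dagger(y)\|_M\le\rho$ for every step $h$ and target $y$.
\end{definition}

The learner is given a valid certificate. The case of no offline data corresponds to $n_{\off}=0$, $\rho=0$ and $\theta_h^\dagger=\theta_h$.

\begin{definition}[Residual information gain]
\label{def:gamma}
Put
\[
G_h:=I+\sum_i z_{h,i}z_{h,i}^\top,\qquad
\Omega_h:=B^{-2}I+\bigl(B^2G_h^{-1}+\rho^2M^{-1}\bigr)^{-1},
\]
and define
\[
\gamma_T:=\max_{h\in[H]}\ \sup_{x_1,\dots,x_T\in\cX}\ \log\det\Bigl(I+\sum_{t=1}^T\Omega_h^{-1/2}x_tx_t^\top\Omega_h^{-1/2}\Bigr).
\]
\end{definition}

\begin{remark}
The matrix $B^2G_h^{-1}+\rho^2M^{-1}$ adds the sampling error of the logs to their possible bias. Thus $\Omega_h$ is large only in directions that are both covered and certified. Since $\Omega_h\succeq B^{-2}I$, we always have $\gamma_T\le d\log(1+B^2T)$.
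\end{remark}

We fix the following parameters, where $C_0$ is a sufficiently large universal constant:
\begin{equation}
\label{eq:params}
\begin{gathered}
q:=\max\{2,\lceil H\log A\rceil\},\qquad
L:=\bigl\lceil C_0\log\bigl(2HTq(n_{\off}+1)\bigr)\bigr\rceil,\\
R:=qL,\qquad N:=R+2,\qquad \chi:=16L^2N,\qquad
\beta:=3+\sqrt{q+L},\qquad \kappa:=2q\beta .
\end{gathered}
\end{equation}
The algorithm performs at most $LN$ regressions at each step. Each receives its own share of the logs.

\begin{proposition}[Splitting the offline data]
\label{prop:split}
For each $h$, the offline samples can be partitioned into $LN$ possibly empty parts such that every part satisfies $I+\sum_{z\in\mathrm{part}}zz^\top\succeq G_h/\chi$. The partition depends only on the covariates. Assigning the samples independently and uniformly succeeds with probability at least $1/2$.
\end{proposition}

\section{Power-Mean Elimination}
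\label{sec:algorithm}

The algorithm runs in phases of geometrically growing length. It keeps a nonempty set $\cA_h(s)\subseteq[A]$ of active actions for each step and state. A phase explores with active actions for $R$ rounds and then removes actions that appear suboptimal.

\paragraph{Sealed folds.}
In each phase, step $h$ has $N$ data sets, called folds $(h,1),\dots,(h,N)$. Each fold starts with an unused part from Proposition~\ref{prop:split}. An online episode contributes a single transition to a single fold. The algorithm may read the covariates of a fold at any time. It reads the outcomes only once, when it \emph{opens} the fold to fit one target.

\paragraph{Pooled regression.}
Consider a fold with offline covariates $z_i$ and online covariates $x_k$. Define
\begin{equation}
\label{eq:fold}
G:=I+\sum_iz_iz_i^\top,\qquad
\Pi:=\bigl(B^2G^{-1}+\rho^2M^{-1}\bigr)^{-1},\qquad
\Lambda:=B^{-2}I+\Pi+\sum_kx_kx_k^\top .
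\end{equation}
We write $\Lambda_{h,f}$ for the current matrix $\Lambda$ of fold $(h,f)$. When the fold is opened with target $y$, let $y_i^{\off}$ and $y_k$ be the values of $y$ at its offline and online outcomes. Set
\begin{equation}
\label{eq:estimator}
\hat\theta:=\Lambda^{-1}\Bigl(\Pi G^{-1}\sum_iz_iy_i^{\off}+\sum_kx_ky_k\Bigr).
\end{equation}
The fold returns the functions $\UCB(s,a)$ and $\LCB(s,a)$ obtained by clipping $\phi(s,a)^\top\hat\theta\pm\beta\|\phi(s,a)\|_{\Lambda^{-1}}$ to $[0,1]$. The radius $\beta$ does not depend on $d$.

\paragraph{Exploration.}
At the start of round $i$, define the \emph{novelty}
\begin{equation}
\label{eq:novelty}
b_h^i(s,a):=\min\Bigl\{1,\ \kappa\max_{f\in[N]}\|\phi(s,a)\|_{\Lambda_{h,f}^{-1}}\Bigr\}.
\end{equation}
We read it as the probability that an alarm rings at $(h,s,a)$, and we plan to ring an alarm. Starting from $\hat V_{H+1}=0$, for $h=H,\dots,1$ we open fold $(h,i)$ with target $\hat V_{h+1}(s')$ and set
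\begin{equation}
\label{eq:backup}
\hat Q_h:=b_h^i+(1-b_h^i)\,\UCB,\qquad
\hat V_h(s):=\Bigl(\frac1{|\cA_h(s)|}\sum_{a\in\cA_h(s)}\hat Q_h(s,a)^q\Bigr)^{1/q}.
\end{equation}
The policy of the round is
\begin{equation}
\label{eq:policy}
\pi_h^i(a\mid s)\ \propto\ \hat Q_h(s,a)^{q-1},\qquad a\in\cA_h(s).
\end{equation}
It is uniform on $\cA_h(s)$ if all these weights vanish.

\paragraph{Elimination.}
After round $R$, start from $\overline V_{H+1}=\underline V_{H+1}=0$ and let $h=H,\dots,1$. Take $\UCB$ from fold $(h,R+1)$ with target $(r+\overline V_{h+1}(s'))/H$. Take $\LCB$ from fold $(h,R+2)$ with target $(r+\underline V_{h+1}(s'))/H$. Set
\begin{equation}
\label{eq:bounds}
\begin{aligned}
\underline Q_h&:=\min\{H-h+1,\ H\cdot\LCB\},\\
\overline Q_h&:=\max\bigl\{\underline Q_h,\ \min\{H-h+1,\ H\cdot\UCB\}\bigr\}.
\end{aligned}
\end{equation}
Let $\underline V_h(s)$ and $\overline V_h(s)$ be their maxima over $\cA_h(s)$. The next active set is
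\begin{equation}
\label{eq:eliminate}
\cA_h'(s):=\{a\in\cA_h(s):\overline Q_h(s,a)\ge\underline V_h(s)\}.
\end{equation}
It contains every maximizer of $\underline Q_h(s,\cdot)$ over $\cA_h(s)$, so it is nonempty.

\begin{algorithm}[t]
\caption{Power-Mean Elimination}
\label{alg:main}
\begin{algorithmic}[1]
\Require Offline data, certificate $(M,\rho)$, norm bound $B$, number of episodes $T$
\State Split the offline data as in Proposition~\ref{prop:split}, and set $\cA_h(s)\gets[A]$
\For{phase $j=0,1,2,\dots$, stopping as soon as $T$ episodes have been played}
  \State Create new folds $(h,f)$, $h\in[H]$, $f\in[N]$, from unused offline parts
  \For{round $i=1,\dots,R$}
    \State Form $b^i$ by \eqref{eq:novelty}
    \State Open the folds $(H,i),\dots,(1,i)$ and form $\pi^i$ by \eqref{eq:backup}--\eqref{eq:policy}
    \For{each $h\in[H]$ and $f\in[N]$}
      \State Play $\pi^i$ for $L(2^j-1)$ episodes and add their step-$h$ transitions to fold $(h,f)$
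    \EndFor
  \EndFor
  \State Open the remaining folds and set $\cA\gets\cA'$ by \eqref{eq:bounds}--\eqref{eq:eliminate}
\EndFor
\end{algorithmic}
\end{algorithm}

Phase $0$ plays no episodes and eliminates using the logs alone. There are at most $L$ phases, so at most $qL^2$ policies are ever deployed. Each function above can be evaluated at a state from its $A$ feature vectors and the stored pairs $(\hat\theta,\Lambda)$. For finite $d$, the running time is therefore polynomial in $d,A,H,T$ and $n_{\off}$.

The analysis rests on two points. First, a sealed fold gives a confidence interval of radius $\beta\|\phi\|_{\Lambda^{-1}}$ at each fixed pair $(s,a)$. The interval may fail at some pairs. However, no policy visits a set more than $A^H$ times as often as the uniform policy does. A radius of order $\sqrt{H\log A}$ therefore makes the failures negligible for all policies at once.

Second, sealed folds are affordable only if there are few rounds. Let $\Phi(b)$ be the value of the recursion \eqref{eq:backup} with exact expectations. It is within a factor $e$ of the largest alarm probability of any active policy. Ignoring estimation error, we show that
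\[
\Phi(b^{i+1})\ \le\ \Phi(b^i)^{1-1/q}\,\Bigl(\E_{\pi^i}\sum_{h=1}^Hb_h^{i+1}(s_h,a_h)\Bigr)^{1/q}.
\]
The last factor is the novelty that remains under the policy that has just been sampled, and it is small by the elliptical potential lemma. The inequality turns this fact about one policy into progress for every active policy.

\section{Main Results}
\label{sec:theory}

\begin{theorem}[Regret guarantee]
\label{thm:main}
Under Assumptions~\ref{asm:linear} and~\ref{asm:offline}, with a valid certificate, Algorithm~\ref{alg:main} satisfies
\[
\E[\Reg_T]\ \le\ C\,H^6(\log A)^{5/2}L^2\sqrt{T\gamma_T}+1\qquad\text{for every }T\ge1 .
\]
\end{theorem}

The dimension, the norm bound and the certificate enter only through $\gamma_T$. The proof is given in Appendices~\ref{app:technical}--\ref{app:main}. The first consequence requires no offline data.

\begin{corollary}[Linear MDPs with few actions]
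\label{cor:linear}
For $d<\infty$, with or without offline data,
\[
\E[\Reg_T]\le C\,H^6(\log A)^{5/2}L^2\sqrt{dT\log(1+B^2T)}+1 .
\]
\end{corollary}

\begin{remark}
Regret of order $\sqrt{dT}$ is unavoidable already for $A=2$ and $H=1$, by placing a two-armed bandit in each of $d/2$ equally likely initial states \citep[cf.][]{chu2011}. So the minimax regret of linear MDPs with polynomially many actions is $\sqrt{dT}$, up to factors polynomial in $H$ and in logarithms. Returning the policy of a random episode gives expected suboptimality $\varepsilon$ after $\widetilde O(\mathrm{poly}(H,\log A)\,d/\varepsilon^2)$ episodes. We do not claim that the power of $H$ is optimal. When $H$ is large compared with $d$, the bound $d\sqrt{H^3T}$ remains smaller.
\end{remark}

The next corollary makes the gain from the logs explicit.

\begin{corollary}[Paying only for unresolved directions]
\label{cor:spectral}
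Let $d<\infty$. Let $\sigma_k^2$ be the maximum over $h$ of the $k$-th largest eigenvalue of $B^2G_h^{-1}+\rho^2M^{-1}$, and put $\sigma_{d+1}=0$. Then
\[
\E[\Reg_T]\le C\,H^6(\log A)^{5/2}L^2\min_{0\le k\le d}\Bigl\{\sqrt{kT\log(1+B^2T)}+\sigma_{k+1}T\Bigr\}+1 .
\]
\end{corollary}

For example, suppose that sampling error and bias are both $O(T^{-1/2})$ outside $k$ directions. Then the regret scales as $\sqrt{kT}$, however large $d$ is and however biased the logs are in those $k$ directions.

\begin{corollary}[Kernel MDPs]
\label{cor:kernel}
Let $\mathsf k$ be a kernel on $\cS\times[A]$, bounded by $1$, with a separable reproducing kernel Hilbert space. Suppose that $r_h$ and $P_hV$ have norm at most $B$ in this space, for all $h$ and all measurable $V:\cS\to[0,1]$. Let $\Gamma_T$ be the supremum of $\log\det(I+\mathsf K)$ over kernel matrices $\mathsf K$ of $T$ points. Without offline data,
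\[
\E[\Reg_T]\le C\,BH^6(\log A)^{5/2}L^2\sqrt{T\,\Gamma_T}+1 .
\]
\end{corollary}

\begin{remark}
The condition on $P_hV$ holds when the state space has finite volume and the transition densities $(s,a)\mapsto P_h(s'\mid s,a)$ have uniformly bounded norm. This is the setting of \citet{vakili2024}. Actions in a cube of fixed dimension are also covered when $\phi$ is H\"older continuous in the action. Indeed, the optimal action values are $BH$-Lipschitz in $\phi$. A grid with feature error $1/(BH^2T)$ thus loses at most $1/T$ per episode, and it has $\log A=O(\log(2BHT))$. For a Mat\'ern kernel of smoothness $\nu>1/2$ on a $p$-dimensional cube, $\Gamma_T=\widetilde O(T^{p/(2\nu+p)})$ \citep{vakili2021}. The regret is then $\widetilde O(H^6T^{(\nu+p)/(2\nu+p)})$, which has the exponent of the bandit lower bound of \citet{scarlett2017}.
\end{remark}

We turn to the lower bound. Taking $y\equiv1$ in Assumption~\ref{asm:linear} shows that the features of any linear MDP admit an intercept, so we assume one.

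\begin{theorem}[Lower bound for every design and certificate]
\label{thm:lower}
Let $\cX$ be a subset of the unit ball, and suppose that some $u$ with $\|u\|_2\le B$ has $u^\top x=1$ for all $x\in\cX$. Fix $H$, any offline covariates in $\cX$ and any pair $(M,\rho)$. Put $\ell:=1+\log(1+B^2T)$ and suppose that $\gamma_T\ge32\ell$. Then there are a feature map into $\cX$ with $A=T$ actions and finitely many instances that satisfy Assumptions~\ref{asm:linear} and~\ref{asm:offline} and have $(M,\rho)$ as a valid certificate, such that every learner has
\[
\E[\Reg_T]\ \ge\ \frac1{64B}\sqrt{T\gamma_T/\ell}
\]
on one of them.
\end{theorem}

\begin{remark}
With $A=T$, the factor $\log A$ in Theorem~\ref{thm:main} is one more logarithm. For bounded $B$, the two theorems therefore agree up to $H^6$ and logarithms. The hard instances have a single state. Up to these factors, unknown dynamics add nothing to the worst-case cost of learning from biased logs.
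\end{remark}

\section{Related Work}
\label{sec:related}

Biased offline data were studied for multi-armed bandits by \citet{cheung2024}. For linear bandits, \citet{vijayan2025} treat unbiased logs, \citet{zhou2026} use a Euclidean bias bound, and \citet{han2026} introduce directional certificates. The last paper also uses a parallel sum of precision matrices and bounds information gain by Hadamard's inequality. We borrow both devices. In linear MDPs, \citet{wagenmaker2023} and \citet{tan2024} combine online interaction with unbiased logs. \citet{zhang2026} allow an environment shift in linear mixture MDPs, which form a different model.

For online linear MDPs, \citet{jin2020} obtained regret proportional to $d^{3/2}\sqrt T$ and \citet{zanette2020} obtained $d\sqrt T$. \citet{he2023} and \citet{agarwal2023} reached the optimal dependence on $H$ for unrestricted action sets. Layered algorithms in the style of SupLinUCB have been used to handle misspecification in MDPs \citep{vial2022}, with confidence radii that grow with $d$. In the kernel setting, the bandit rate $\sqrt{T\Gamma_T}$ is due to \citet{valko2013}. The MDP bound of \citet{yang2020} also involves a covering number of optimistic value functions. \citet{vakili2023} use domain partitioning under a condition on how eigenvalues scale with the domain. \citet{hu2026} study minimax regret for Sobolev kernels, so we claim no priority for that special case. Corollary~\ref{cor:kernel} makes no assumption on the spectrum of the kernel or the geometry of the states.

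Several ingredients of the algorithm have precedents. Keeping the design independent of the noise is the idea behind \citet{auer2002} and \citet{chu2011}. Using one transition per episode for this purpose appears in the reward-free work of \citet{kayal2025}. The comparison of any policy with the uniform one at cost $A^H$ is from \citet{kearns1999}, and action elimination in MDPs is from \citet{evendar2006}. The closest precedent for our exploration rule is \citet{ruan2021}. In contextual bandits, they sample actions in proportion to a logarithmic power of their variance. Power-mean backups have been used in tree search \citep{dam2020}, and exploration of linear MDPs with few deployments was studied by \citet{qiao2023}. To our knowledge, the multi-step inequality of Lemma~\ref{lem:progress}, and its use to remove uniform convergence from the regret analysis, are new.

\section{Conclusion}
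\label{sec:conclusion}

Linear and kernel MDPs with few actions can be learned at the rate of the corresponding bandits, up to factors polynomial in the horizon and in logarithms. Biased logs enter through a single residual information gain, which also governs a lower bound. The optimal powers of $H$ and $\log A$ remain open, as does the factor $B$ between our two theorems. The analysis uses independent initial states, a non-adaptive offline design and a known certificate. It would be interesting to know how far each of these can be relaxed.

\appendix

\section{Technical Lemmas}
\label{app:technical}

Phase $j$ has the deterministic length $n_0(2^j-1)$, where
\[
n_0:=RNHL,
\]
unless it is cut short by the end of the game. We call a phase \emph{complete} if its elimination step is executed. A complete phase has $2^j\le T$. In such a phase, $b^{R+1}$ denotes the novelty \eqref{eq:novelty} after round $R$. Folds only grow, so
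\[
b^1\ge b^2\ge\dots\ge b^{R+1}.
\]
The operators $P_h$ and the expectation $\E_\pi$ over a trajectory of $\pi$ always refer to fresh transitions. The functions and policies computed by the algorithm are held fixed in them. The symbol $\E$ without a subscript averages over the offline outcomes and the run of the algorithm.

\begin{proof}[Proof of Proposition~\ref{prop:split}]
We use the matrix Chernoff bound \citep[Theorem~1.1]{tropp2012} in the following form. Suppose that independent positive semidefinite $n\times n$ matrices have norm at most $1/\lambda$ and that their sum has mean $I$. Then the sum dominates $I/2$ with probability at least $1-ne^{-\lambda/8}$.

The claim is trivial on the orthogonal complement of the covariates, so we work in their span. Fix a part of the random partition and let $Y:=8L\,I+\sum_{z\in\mathrm{part}}zz^\top$. Its mean is
\[
\bar Y=8L\,I+\frac{G_h-I}{LN},
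\]
which dominates both $8L\,I$ and $G_h/(LN)$. View $8L\,I$ as $8L$ deterministic copies of $I$. After conjugation by $\bar Y^{-1/2}$, every summand of $Y$ has norm at most $1/(8L)$. Hence $Y\succeq\bar Y/2$ with probability at least $1-n_{\off}e^{-L}$. On this event,
\[
I+\sum_{z\in\mathrm{part}}zz^\top\succeq\frac{Y}{8L}\succeq\frac{G_h}{16L^2N}.
\]
A union bound over the parts finishes the proof, since $LNn_{\off}e^{-L}\le1/2$ when $C_0$ is large.
\end{proof}

By Proposition~\ref{prop:split} and the monotonicity of the inverse, every fold at step $h$ satisfies
\begin{equation}
\label{eq:fold-lower}
B^{-2}I+\Pi\ \succeq\ \Omega_h/\chi .
\end{equation}

\begin{lemma}[A sampled policy has little novelty left]
\label{lem:sampling}
In a complete phase $j$, for every round $i\in[R]$, the quantity $W^i:=\E_{\pi^i}\sum_{h}b_h^{i+1}(s_h,a_h)$ satisfies
\[
\E[W^i]\le 2H\kappa\sqrt{\gamma_T\bigl(2^{-j}+2\chi/T\bigr)}+HN2^{-L}.
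\]
\end{lemma}

\begin{proof}
Condition on everything before the episodes of round $i$. Fix $h$, let $\nu$ be the law of $\phi(s_h,a_h)$ under $\pi^i$, and put $n:=2^j\le T$. For independent $X_1,\dots,X_n\sim\nu$ define
\[
g_k(x):=\min\Bigl\{1,\ x^\top\Bigl(\Omega_h/\chi+\sum_{l<k}X_lX_l^\top\Bigr)^{-1}x\Bigr\},\qquad \bar g(x):=\E[g_n(x)].
\]
Let $Y:=\sum_{k\le n}\Omega_h^{-1/2}X_kX_k^\top\Omega_h^{-1/2}$. The matrix determinant lemma and the inequality $\min\{1,t\}\le2\log(1+t)$ give the elliptical potential bound \citep{abbasi2011}
\[
\sum_{k\le n}g_k(X_k)\le2\log\det(I+\chi Y).
\]
Let $m:=\lfloor T/n\rfloor\ge T/(2n)$. Repeating each $X_k$ $m$ times shows that $\log\det(I+mY)\le\gamma_T$. The map $t\mapsto\log\det(I+tY)$ is nondecreasing and concave and vanishes at $0$. Hence $\log\det(I+\chi Y)\le\max\{1,\chi/m\}\gamma_T$. Since $g_n\le g_k$ and $X_k$ is independent of $g_k$, we obtain
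\begin{equation}
\label{eq:gbar}
\int\bar g\,d\nu\le\frac1n\sum_{k\le n}\E[g_k(X_k)]\le2\gamma_T\Bigl(\frac1n+\frac{2\chi}T\Bigr).
\end{equation}

In round $i$, each fold $(h,f)$ receives $L$ independent blocks of $n-1$ draws from $\nu$. Fix $x$. By \eqref{eq:fold-lower}, after the round $\min\{1,\|x\|^2_{\Lambda_{h,f}^{-1}}\}$ is at most the minimum of $L$ independent copies of $g_n(x)$. By Markov's inequality it exceeds $2\bar g(x)$ with probability at most $2^{-L}$. Take a union bound over the $N$ folds and recall that $\kappa\ge1$. The novelty of a pair with feature $x$ then has mean at most $\kappa\sqrt{2\bar g(x)}+N2^{-L}$. Integrate over $\nu$, apply Jensen's inequality and \eqref{eq:gbar}, and sum over $h$.
\end{proof}

\section{Confidence Events}
\label{app:confidence}

Say that a regression at step $h$ with target $y$ \emph{fails} at $(s,a)$ if
\[
\bigl|\phi(s,a)^\top(\hat\theta-\theta_h(y))\bigr|>\beta\|\phi(s,a)\|_{\Lambda^{-1}}.
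\]
The mean $\bar y:=\phi(s,a)^\top\theta_h(y)$ lies in $[0,1]$. So wherever the regression does not fail,
\begin{equation}
\label{eq:valid}
\bar y-2\beta\|\phi(s,a)\|_{\Lambda^{-1}}\le\LCB(s,a)\le\bar y\le\UCB(s,a)\le\bar y+2\beta\|\phi(s,a)\|_{\Lambda^{-1}}.
\end{equation}

\begin{lemma}[Pointwise confidence]
\label{lem:pointwise}
Each regression of Algorithm~\ref{alg:main} fails at each fixed pair $(s,a)$ with probability at most $e^{-q-L}$.
\end{lemma}

\begin{proof}
An episode assigned to a fold at step $h$ affects the later computation only through $\phi(s_h,a_h)$ and, if the fold is subsequently opened, through its step-$h$ outcome. The joint law of all policies, covariates and estimates is therefore unchanged if each stored outcome is drawn at the moment its fold is opened. The same holds for the offline outcomes, by Assumption~\ref{asm:offline}. Condition on everything computed before the fold is opened. The target $y$ and the covariates are then fixed, and the outcomes in the fold are independent with their nominal laws.

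Write $\theta=\theta_h(y)$, $\theta^\dagger=\theta_h^\dagger(y)$ and $x=\phi(s,a)$. Let $\xi_i:=y_i^{\off}-z_i^\top\theta^\dagger$ and $\eta_k:=y_k-x_k^\top\theta$. These variables are independent and centered, and each lies in an interval of length one. With $w:=\Pi\Lambda^{-1}x$, equations \eqref{eq:fold} and \eqref{eq:estimator} give
\begin{align*}
x^\top(\hat\theta-\theta)={}&-B^{-2}x^\top\Lambda^{-1}\theta+w^\top(\theta^\dagger-\theta)-w^\top G^{-1}\theta^\dagger\\
&+\sum_i(w^\top G^{-1}z_i)\,\xi_i+\sum_k(x^\top\Lambda^{-1}x_k)\,\eta_k .
\end{align*}
By the definition of $\Pi$,
\begin{equation}
\label{eq:w}
B^2\|w\|_{G^{-1}}^2+\rho^2\|w\|^2_{M^{-1}}=x^\top\Lambda^{-1}\Pi\Lambda^{-1}x\le\|x\|^2_{\Lambda^{-1}}.
\end{equation}
Each of the first three terms is at most $\|x\|_{\Lambda^{-1}}$ in absolute value. For the first, use $\Lambda\succeq B^{-2}I$ and $\|\theta\|_2\le B$. For the second, use the certificate and \eqref{eq:w}. For the third, use $\|\theta^\dagger\|_{G^{-1}}\le B$ and \eqref{eq:w}.

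Since $B\ge1$, the squared coefficients of the noise variables sum to at most
\[
\|w\|^2_{G^{-1}}+\sum_k(x^\top\Lambda^{-1}x_k)^2\le x^\top\Lambda^{-1}\Bigl(\Pi+\sum_kx_kx_k^\top\Bigr)\Lambda^{-1}x\le\|x\|^2_{\Lambda^{-1}}.
\]
By Hoeffding's inequality, the noise exceeds $\sqrt{q+L}\,\|x\|_{\Lambda^{-1}}$ in absolute value with probability at most $2e^{-2(q+L)}\le e^{-q-L}$.
\end{proof}

Let $F_h$ be the random set of pairs at which some step-$h$ regression of the entire run fails. Define $p_{H+1}=0$ and
\[
p_h(s,a):=\begin{cases}1,&(s,a)\in F_h,\\ P_hp_{h+1}(s,a),&(s,a)\notin F_h,\end{cases}
\qquad p_h(s):=\max_{a\in[A]}p_h(s,a),\qquad \bar p:=\int p_1\,d\mu .
\]
Thus $\bar p$ is the largest probability with which a policy can meet a failure. Since $p_h(s)\ge P_hp_{h+1}(s,a)$ for all $a$,
\begin{equation}
\label{eq:p-super}
\E_\pi[p_h(s_h)]\le\bar p\qquad\text{for every policy $\pi$ and every $h$.}
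\end{equation}

\begin{lemma}[Failures are hard to reach]
\label{lem:failures}
$\E[\bar p]\le HLNe^{-L}$.
\end{lemma}

\begin{proof}
Let $\nu_h$ be the law of $(s_h,a_h)$ under the policy that is uniform on $[A]$. This measure does not depend on the data. There are at most $LN$ regressions at step $h$, so Fubini's theorem and Lemma~\ref{lem:pointwise} give $\E[\nu_h(F_h)]\le LNe^{-q-L}$. The trajectory law of any policy has density at most $A^H\le e^q$ with respect to that of the uniform policy. Hence $\bar p\le e^q\sum_h\nu_h(F_h)$.
\end{proof}

\section{Exploration Lemmas}
\label{app:exploration}

Fix a complete phase, with active sets $\cA_h(s)$. For a function $g\ge0$ on actions, write
\[
\mathsf M_{h,s}[g]:=\Bigl(\frac1{|\cA_h(s)|}\sum_{a\in\cA_h(s)}g(a)^q\Bigr)^{1/q}.
\]
This operator is monotone, positively homogeneous and subadditive. It lies between $A^{-1/q}\max_{\cA_h(s)}g$ and $\max_{\cA_h(s)}g$.

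For $b=(b_h)_{h\le H}$ with values in $[0,1]$, define $\Phi^b_{H+1}=\Psi^b_{H+1}=0$ and
\begin{align*}
\Phi_h^b(s,a)&:=\bigl(b_h+(1-b_h)P_h\Phi^b_{h+1}\bigr)(s,a),&\Phi_h^b(s)&:=\mathsf M_{h,s}[\Phi_h^b(s,\cdot)],\\
\Psi_h^b(s,a)&:=\bigl(b_h+(1-b_h)P_h\Psi^b_{h+1}\bigr)(s,a),&\Psi_h^b(s)&:=\max_{a\in\cA_h(s)}\Psi_h^b(s,a).
\end{align*}
All these functions take values in $[0,1]$, as do $\hat Q_h$ and $\hat V_h$. Put $\Phi(b):=\int\Phi_1^b\,d\mu$ and $\Psi(b):=\int\Psi_1^b\,d\mu$. Backward induction gives $\Psi_h^b(s)\le A^{(H-h+1)/q}\Phi_h^b(s)$. Therefore
\begin{equation}
\label{eq:soft-hard}
\Psi(b)\le e\,\Phi(b).
\end{equation}

\begin{lemma}[Progress in one round]
\label{lem:progress}
For every round $i\in[R]$ and every realization of the data,
\[
\Phi(b^{i+1})\le\Bigl(\bigl(1+\tfrac1q\bigr)\Phi(b^i)+\bar p\Bigr)^{1-1/q}(W^i)^{1/q}+\bar p .
\]
\end{lemma}

\begin{proof}
Write $b=b^i$, $b'=b^{i+1}$ and $\pi=\pi^i$. Let $\hat Q,\hat V$ be the functions computed in round $i$. If $b_h(s,a)<1$, then the fold opened in this round has
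\[
2\beta\|\phi(s,a)\|_{\Lambda_{h,i}^{-1}}\le\frac{2\beta}{\kappa}\,b_h(s,a)=\frac{b_h(s,a)}q .
\]
If $b_h(s,a)=1$, then $\hat Q_h(s,a)=1$. In both cases \eqref{eq:valid} shows that, outside $F_h$,
\begin{equation}
\label{eq:sandwich}
b_h+(1-b_h)P_h\hat V_{h+1}\ \le\ \hat Q_h\ \le\ \bigl(1+\tfrac1q\bigr)b_h+(1-b_h)P_h\hat V_{h+1}.
\end{equation}

\paragraph{Step 1: the planned value is nearly exact.}
We claim that
\begin{equation}
\label{eq:claim-a}
\hat V_h(s)\le\bigl(1+\tfrac1q\bigr)\Phi_h^b(s)+p_h(s).
\end{equation}
This holds at step $H+1$. Suppose that it holds at step $h+1$. The upper bound in \eqref{eq:sandwich} gives $\hat Q_h(s,a)\le(1+\frac1q)\Phi_h^b(s,a)+p_h(s,a)$ outside $F_h$. On $F_h$ the same inequality holds because $p_h(s,a)=1$. Applying $\mathsf M_{h,s}$ proves \eqref{eq:claim-a}.

\paragraph{Step 2: interpolation.}
Define $W_{H+1}=0$ and
\[
W_h(s,a):=b_h'(s,a)+P_hW_{h+1}(s,a),\qquad W_h(s):=\sum_a\pi_h(a\mid s)W_h(s,a),
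\]
so that $\int W_1\,d\mu=W^i$. We claim that
\begin{equation}
\label{eq:claim-b}
\Phi_h^{b'}(s)\le\hat V_h(s)^{1-1/q}\,W_h(s)^{1/q}+p_h(s).
\end{equation}
Again this holds at step $H+1$, and we suppose that it holds at step $h+1$. At a pair outside $F_h$,
\begin{align*}
\Phi_h^{b'}(s,a)-p_h(s,a)
&\le b_h'+(1-b_h')P_h\bigl[\hat V_{h+1}^{1-1/q}W_{h+1}^{1/q}\bigr]\\
&\le\bigl(b_h'+(1-b_h')P_h\hat V_{h+1}\bigr)^{1-1/q}\bigl(b_h'+(1-b_h')P_hW_{h+1}\bigr)^{1/q}\\
&\le\hat Q_h(s,a)^{1-1/q}\,W_h(s,a)^{1/q}.
\end{align*}
The second line is H\"older's inequality. Its measure gives mass $1-b_h'$ to the transition law and mass $b_h'$ to an extra point at which both functions equal $1$. The third line uses $b'_h\le b_h$, $P_h\hat V_{h+1}\le1$ and the lower bound in \eqref{eq:sandwich}. On $F_h$ the left side is at most $0$, so the resulting inequality holds at every pair.

Now apply $\mathsf M_{h,s}$. By the choice \eqref{eq:policy} of $\pi$,
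\begin{align*}
\frac1{|\cA_h(s)|}\sum_{a\in\cA_h(s)}\hat Q_h(s,a)^{q-1}W_h(s,a)
&=\Bigl(\frac1{|\cA_h(s)|}\sum_{a\in\cA_h(s)}\hat Q_h(s,a)^{q-1}\Bigr)W_h(s)\\
&\le\hat V_h(s)^{q-1}W_h(s),
\end{align*}
because power means increase with their order. Taking $q$-th roots and using subadditivity proves \eqref{eq:claim-b}.

Finally, integrate \eqref{eq:claim-b} at $h=1$ against $\mu$, apply H\"older's inequality, and insert \eqref{eq:claim-a}.
\end{proof}

\begin{lemma}[Coverage of all active policies]
\label{lem:coverage}
Put
\[
\zeta:=qHLN2^{-L},\qquad \varepsilon_j:=2H\kappa\sqrt{\gamma_T\bigl(2^{-j}+2\chi/T\bigr)}+\zeta .
\]
In a complete phase $j$, we have $\E[\Psi(b^{R+1})]\le e^5\varepsilon_j$.
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:sampling} and~\ref{lem:failures} give $\E[W^i]\le\varepsilon_j$ and $\E[\bar p]\le\varepsilon_j/q$. Let $t_i:=\max\{1,\E[\Phi(b^i)]/\varepsilon_j\}$. Take expectations in Lemma~\ref{lem:progress} and apply H\"older's inequality once more. This gives
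\[
t_{i+1}\le\bigl((1+\tfrac2q)\,t_i\bigr)^{1-1/q}+\tfrac1q\le\bigl(1+\tfrac3q\bigr)t_i^{1-1/q}.
\]
Thus $\log t_{i+1}\le\frac3q+(1-\frac1q)\log t_i$. Since $\Phi\le1$ and $\varepsilon_j\ge2^{-L}$, we have $\log t_1\le L$. After $R=qL$ rounds,
\[
\log t_{R+1}\le3+Le^{-L}\le4 .
\]
The lemma follows from \eqref{eq:soft-hard}.
\end{proof}

\section{Elimination Lemma}
\label{app:elimination}

For active sets $\cA$, let $Q_h^{\cA}$ and $V_h^{\cA}$ be the optimal value functions when only active actions may be played. Put $v^{\cA}:=\int V_1^{\cA}\,d\mu$. For a policy $\pi$ that uses only actions in $\cA$, telescoping gives
\begin{equation}
\label{eq:perf-diff}
v^{\cA}-v^\pi=\sum_{h=1}^H\E_\pi[\Delta_h(s_h,a_h)],\qquad \Delta_h(s,a):=V_h^{\cA}(s)-Q_h^{\cA}(s,a).
\end{equation}

\begin{lemma}[Survivor quality]
\label{lem:elimination}
Consider a complete phase that starts with $\cA$ and ends with $\cA'$, and let $b=b^{R+1}$. For every realization of the data:
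\begin{enumerate}
\item[(i)] $v^{\cA}-v^{\cA'}\le2H^2\bar p$;
\item[(ii)] every policy $\pi$ that uses only actions in $\cA'$ satisfies $v^{\cA}-v^\pi\le4H^2\bigl(\Psi(b)+\bar p\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}
\label{eq:bracket}
\underline Q_h(s,a)-Hp_h(s,a)\le Q_h^{\cA}(s,a)\le\overline Q_h(s,a)+Hp_h(s,a).
\end{equation}
On $F_h$ this holds because all three value functions lie in $[0,H]$. Outside $F_h$, equations \eqref{eq:valid} and \eqref{eq:bounds} give
\[
\underline Q_h\le r_h+P_h\underline V_{h+1},\qquad
\overline Q_h\ge\min\{H-h+1,\ r_h+P_h\overline V_{h+1}\}.
\]
Since $Q_h^{\cA}\le H-h+1$, backward induction proves \eqref{eq:bracket}.

\paragraph{Proof of (i).}
Fix $(h,s)$. Let $a^*$ maximize $Q_h^{\cA}(s,\cdot)$ and let $\underline a$ maximize $\underline Q_h(s,\cdot)$, both over $\cA_h(s)$. The action $\underline a$ always survives. If $a^*$ does not, then $\underline Q_h(s,\underline a)>\overline Q_h(s,a^*)$, and \eqref{eq:bracket} gives $\Delta_h(s,\underline a)\le2Hp_h(s)$. In either case, some action in $\cA_h'(s)$ has $\Delta_h\le2Hp_h(s)$. Apply \eqref{eq:perf-diff} and \eqref{eq:p-super} to a policy that plays such actions.

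\paragraph{Proof of (ii).}
Define $D_h(s,a):=(\overline Q_h-\underline Q_h)(s,a)/H\in[0,1]$ and $D_h(s):=\max_{a\in\cA_h(s)}D_h(s,a)$, with $D_{H+1}=0$. Then $0\le\overline V_h(s)-\underline V_h(s)\le HD_h(s)$.

Consider a pair outside $F_h$ with $b_h<1$. By \eqref{eq:valid}, \eqref{eq:bounds} and $4\beta/\kappa=2/q\le1$,
\[
D_h(s,a)\le4\beta\max_f\|\phi(s,a)\|_{\Lambda_{h,f}^{-1}}+P_hD_{h+1}\le b_h+P_hD_{h+1}\le2b_h+(1-b_h)P_hD_{h+1}.
\]
The final bound also holds when $b_h=1$. On $F_h$ we have $D_h(s,a)\le1=p_h(s,a)$. Backward induction now gives
\begin{equation}
\label{eq:width}
D_h(s)\le2\Psi_h^b(s)+p_h(s).
\end{equation}

Let $a\in\cA_h'(s)$, so that $\overline Q_h(s,a)\ge\underline V_h(s)$. By \eqref{eq:bracket} and \eqref{eq:width},
\begin{align*}
\Delta_h(s,a)&\le\overline V_h(s)-\underline Q_h(s,a)+2Hp_h(s)\\
&\le(\overline V_h-\underline V_h)(s)+(\overline Q_h-\underline Q_h)(s,a)+2Hp_h(s)\\
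&\le4H\bigl(\Psi_h^b(s)+p_h(s)\bigr).
\end{align*}
Since $\Psi^b_{h+1}\le1$, every action $a\in\cA_h(s)$ satisfies $\Psi_h^b(s)\ge P_h\Psi_{h+1}^b(s,a)$. Hence $\E_\pi[\Psi_h^b(s_h)]\le\Psi(b)$. Together with \eqref{eq:p-super} and \eqref{eq:perf-diff}, this proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Let $T_j$ be the number of episodes played in phase $j$. These numbers are deterministic. They satisfy $T_0=0$, $\sum_jT_j=T$ and $T_j\le\min\{T,n_02^j\}$.

A policy $\pi$ played in phase $j\ge1$ uses only actions that survived the complete phase $j-1$. Apply Lemma~\ref{lem:elimination}(i) to phases $0,\dots,j-2$ and Lemma~\ref{lem:elimination}(ii) to phase $j-1$. Then take expectations, using Lemmas~\ref{lem:failures} and~\ref{lem:coverage}. This gives
\begin{align*}
\E[v^*-v^\pi]&\le4e^5H^2\varepsilon_{j-1}+(2L+4)H^2\,\E[\bar p]\\
&\le CH^3\kappa\sqrt{\gamma_T}\Bigl(2^{-j/2}+\sqrt{\chi/T}\Bigr)+CH^2L\zeta .
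\end{align*}
Summing two geometric series,
\[
\sum_jT_j2^{-j/2}\le\sum_j\min\{T2^{-j/2},\ n_02^{j/2}\}\le C\sqrt{n_0T}.
\]
Also $\chi=16L^2N\le16n_0$. Therefore
\[
\E[\Reg_T]\le CH^3\kappa\sqrt{n_0T\gamma_T}+CTH^2L\zeta .
\]
Since $N\le2qL$, the last term is at most $CTH^3q^2L^32^{-L}$. This is at most $1$ when $C_0$ in \eqref{eq:params} is large enough. For the first term, $\kappa\le Cq^{3/2}L^{1/2}$ and $n_0\le2q^2L^3H$. It is thus at most $CH^{7/2}q^{5/2}L^2\sqrt{T\gamma_T}$. The theorem follows from $q\le CH\log A$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:linear}--\ref{cor:kernel}]
Let $d<\infty$, and fix $h$ and $x_1,\dots,x_T\in\cX$. Let $\omega_1\le\dots\le\omega_d$ be the eigenvalues of $\Omega_h$. Let $c_1,\dots,c_d$ be the diagonal entries of $\sum_tx_tx_t^\top$ in the corresponding eigenbasis. Then $\sum_lc_l\le T$ and $1/\omega_l\le\min\{B^2,\sigma_l^2\}$. By Hadamard's inequality, the log-determinant in Definition~\ref{def:gamma} is at most
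\[
\sum_{l=1}^d\log\Bigl(1+\frac{c_l}{\omega_l}\Bigr)\le k\log(1+B^2T)+\sigma_{k+1}^2T\qquad\text{for }0\le k\le d .
\]
This proves Corollary~\ref{cor:spectral}. The choice $k=d$ gives Corollary~\ref{cor:linear}.

For Corollary~\ref{cor:kernel}, take the canonical feature map of $\mathsf k$. Assumption~\ref{asm:linear} holds by the reproducing property and the triangle inequality. Since $\Omega_h\succeq B^{-2}I$ and $\log\det(I+B^2\mathsf K)\le B^2\log\det(I+\mathsf K)$, we have $\gamma_T\le B^2\Gamma_T$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\begin{proof}
Choose a step $h$ and points $x_1,\dots,x_T\in\cX$ whose log-determinant in Definition~\ref{def:gamma} is at least $\gamma_T/2$. Write $\Omega=\Omega_h$, $G=G_h$ and $\Pi=(B^2G^{-1}+\rho^2M^{-1})^{-1}$.

\paragraph{A regularized design.}
Following \citet{kiefer1960}, let the probability vector $\lambda$ on $[T]$ maximize $\log\det(\Omega^{-1/2}\Lambda\Omega^{-1/2})$, where
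\[
\Lambda:=\Omega+T\sum_a\lambda_ax_ax_a^\top .
\]
Put $D:=T\sum_a\lambda_a\|x_a\|^2_{\Lambda^{-1}}$. The first-order conditions give $\|x_a\|^2_{\Lambda^{-1}}\le D/T$ for all $a$, with equality when $\lambda_a>0$.

The eigenvalues $t$ of $\Omega^{-1/2}\Lambda\Omega^{-1/2}$ lie in $[1,1+B^2T]$, and $D$ is the sum of $1-1/t$ over them. On this range, $\log t\le(1+\log t)(1-1/t)\le\ell(1-1/t)$. The uniform vector $\lambda$ already has log-determinant at least $\gamma_T/2$. Hence
\[
D\ge\frac{\gamma_T}{2\ell}\ge16 .
\]

\paragraph{The instances.}
Let $\tau:=1/16$. For each $a$ with $\lambda_a>0$ define
\[
\vartheta_a:=\frac\tau B\sqrt{\frac TD}\,\Lambda^{-1}x_a,\qquad
\vartheta_a^\dagger:=B^2G^{-1}\Pi\vartheta_a .
\]
Then $\|\vartheta_a\|_\Omega\le\|\vartheta_a\|_\Lambda=\tau/B$ and $\vartheta_a-\vartheta_a^\dagger=\rho^2M^{-1}\Pi\vartheta_a$. Since $\Omega=B^{-2}I+\Pi$, it follows that
\begin{equation}
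\label{eq:lb-norms}
\|\vartheta_a\|_2\le\tau,\qquad
\|\vartheta_a^\dagger\|_2\le\|\vartheta_a^\dagger\|_G\le B\|\vartheta_a\|_\Pi\le\tau,\qquad
\|\vartheta_a-\vartheta_a^\dagger\|_M\le\rho\|\vartheta_a\|_\Pi\le\rho .
\end{equation}

The MDP has a single state $s_0$, and action $c\in[T]$ has feature $x_c$. All rewards are Bernoulli. In instance $a$, the mean at step $h$ is $\frac12+x_c^\top\vartheta_a$ online and $\frac12+z_{h,i}^\top\vartheta_a^\dagger$ offline. All other means are $\frac12$. A target $\alpha r+(1-\alpha)V(s')$ at step $h$ has online parameter
\[
\alpha\bigl(u/2+\vartheta_a\bigr)+(1-\alpha)V(s_0)\,u .
\]
Its offline parameter has $\vartheta_a^\dagger$ in place of $\vartheta_a$. At the other steps both perturbations are zero. By \eqref{eq:lb-norms}, the two assumptions hold and the certificate is valid.

\paragraph{Regret.}
Put $\Delta:=(\tau/B)\sqrt{D/T}$. Then $x_a^\top\vartheta_a=\Delta$ and $|x_c^\top\vartheta_a|\le\Delta$ for all $c$. Since $T\sum_a\lambda_ax_ax_a^\top\preceq\Lambda$, every action $c$ also satisfies
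\begin{equation}
\label{eq:lb-spread}
\sum_a\lambda_a(x_c^\top\vartheta_a)^2\le\frac{\tau^2}{B^2D}\|x_c\|^2_{\Lambda^{-1}}\le\frac{\tau^2}{B^2T}=\frac{\Delta^2}D .
\end{equation}

Fix a learner. Let $\mathbb P_a$ be the law of all observations in instance $a$, and let $\mathbb P_0$ be the law when every mean is $\frac12$. The divergence of $\mathrm{Ber}(\frac12)$ from $\mathrm{Ber}(\frac12+t)$ is $-\frac12\log(1-4t^2)\le4t^2$ for $|t|\le\frac14$. The chain rule, \eqref{eq:lb-norms} and \eqref{eq:lb-spread} give
\[
\sum_a\lambda_a\,\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_a)\le4\tau^2+4T\cdot\frac{\tau^2}{B^2T}\le8\tau^2 .
\]
By the inequalities of Pinsker and Jensen, the $\lambda$-average total variation distance between $\mathbb P_0$ and $\mathbb P_a$ is at most $2\tau=1/8$.

Let $\bar x$ be the average over episodes of the feature played at step $h$. By \eqref{eq:lb-spread} and the Cauchy--Schwarz inequality, $\sum_a\lambda_a\E_0[\bar x^\top\vartheta_a]\le\Delta/\sqrt D\le\Delta/4$. The variable $\bar x^\top\vartheta_a$ lies in $[-\Delta,\Delta]$, so changing measure gives
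\[
\sum_a\lambda_a\E_a[\bar x^\top\vartheta_a]\le\frac\Delta4+\frac{2\Delta}8=\frac\Delta2 .
\]
The expected regret in instance $a$ equals $T(\Delta-\E_a[\bar x^\top\vartheta_a])$. For some $a$ it is therefore at least
\[
\frac{T\Delta}2=\frac{\sqrt{DT}}{32B}\ge\frac1{64B}\sqrt{T\gamma_T/\ell}.\qedhere
\]
\end{proof}

\end{document}
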